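# A Short Convergence Proof for Jointly Computation- and Communication-Efficient Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit LT-ADMM-CC, the distributed learning algorithm of Ren, Bastianello, Johansson and Parisini that combines local training, variance reduction and compression. We give a short, self-contained proof of its exact linear convergence for strongly convex costs. The main observation is that, for every choice of batches, a round of local training is an implicit gradient step with a small relative error. One Lyapunov function then suffices, with no diagonalization and no recursion for the gradient variance. The proof gives explicit parameter ranges whenever the second-moment constant of the compressor satisfies $p<3$, and we show that this threshold is sharp.

## I. Introduction

Agents that train a common model over a network must save both gradient evaluations and bandwidth. LT-ADMM-CC [1] saves the former with a variance-reduced gradient estimator [3], and the latter with local training and compressed messages. The main theorem of [1] states that it still converges linearly to the exact solution. In this paper we look for *a simpler proof of that theorem*.

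Methods with *local training* are often analyzed by separating the network average from the disagreement and diagonalizing the dynamics of the latter [2], [4]. Variance reduction adds coupled recursions for the local iterates and the gradient table. This is the route of [1], which contains the only analysis of LT-ADMM-CC known to us. The recent work [5] follows it too, for an uncompressed method with the same estimator.

Methods with *one gradient step per round* admit direct Lyapunov arguments. We use the primal-dual distance introduced for EXTRA [6], and bound its dual part by primal quantities as is done there. We add the compression residuals to this distance, as in [7]–[9]. Of these works, the closest is [9], which treats compression and variance reduction together. None of them covers local training or the compression of ADMM edge variables.

We bring LT-ADMM-CC within reach of the second approach. Our contributions are the following.

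- We replace the stochastic analysis of local training with one deterministic inequality. It combines two known ideas: measuring the error of an implicit step relative to its length [10], and bounding the error of stored gradients by the distance traveled [11].
- We prove [1, Theorem 1] from three short lemmas, with explicit conditions on the parameters. No result of the cited papers is assumed.
- We determine how large $p$ may be. The theorem holds for every $p<3$ and fails for every $p\ge3$.

## II. Algorithm and Analysis

We first recall the setting and the algorithm of [1], and then state the results.

### A. Problem formulation

Each of the $N\ge2$ agents of a graph $\mathcal G=(\mathcal V,\mathcal E)$ holds a cost

$$f_i(x)=\frac1{m_i}\sum_{h=1}^{m_i}f_{i,h}(x),\qquad x\in\mathbb R^n,\tag{1}$$

with differentiable components $f_{i,h}$. The agents seek

$$X^*=\mathbf 1_N\otimes x^*,\qquad x^*=\arg\min_x\sum_{i=1}^Nf_i(x).\tag{2}$$

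**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu\le L$. That is, $\nabla f_i$ is $L$-Lipschitz and $\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

**Assumption 2.** The graph is undirected and connected.

We write $\mathcal N_i$ for the set of neighbors of $i$, $\mathcal L$ for the graph Laplacian acting on $\mathbb R^{Nn}$, and $\lambda_u$ for its largest eigenvalue.

### B. Algorithm

The parameters are $\gamma,\beta,r,\rho>0$, $\eta\in(0,1]$ and an integer $\tau\ge1$. The initialization in [1] is $z_{ij,0}=x_{i,0}$ and $u_{i,0}=s_{ij,0}=0$. We allow any deterministic initial values.

*a) Local training.* In round $k$, agent $i$ starts from $\phi_{i,k}^0=x_{i,k}$, computes

$$\phi_{i,k}^{t+1}=\phi_{i,k}^t-\gamma g_{i,k}^t+\beta r\sum_{j\in\mathcal N_i}(z_{ij,k}-r\rho x_{i,k}),\qquad t=0,\dots,\tau-1,\tag{3}$$

and sets $x_{i,k+1}=\phi_{i,k}^\tau$.

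*b) Variance reduction.* At each local step the agent draws a uniformly random batch $\mathcal B_i$ and uses

$$g_{i,k}^t=\frac1{|\mathcal B_i|}\sum_{h\in\mathcal B_i}\Big(\nabla f_{i,h}(\phi_{i,k}^t)-\nabla f_{i,h}(\psi_{i,h})\Big)+\frac1{m_i}\sum_{h=1}^{m_i}\nabla f_{i,h}(\psi_{i,h}).\tag{4}$$

All table points $\psi_{i,h}$ are reset to $x_{i,k}$ when the round starts. After step $t$, those with $h\in\mathcal B_i$ are replaced by $\phi_{i,k}^{t+1}$.

*c) Compressed communication.* Given a random compressor $\mathcal C$, the agents form

$$\begin{aligned}\hat x_{i,k}&=u_{i,k}+\mathcal C(x_{i,k}-u_{i,k}),&u_{i,k+1}&=(1-\eta)u_{i,k}+\eta\hat x_{i,k},\\ \hat z_{ij,k}&=s_{ij,k}+\mathcal C(z_{ij,k}-s_{ij,k}),&s_{ij,k+1}&=\hat z_{ij,k},\end{aligned}\tag{5}$$

and update the edge variables by

$$z_{ij,k+1}=\tfrac12(\hat z_{ij,k}-\hat z_{ji,k})+r\rho x_{i,k+1}-r\rho(\hat x_{i,k+1}-\hat x_{j,k+1}).\tag{6}$$

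As usual, each random step (drawing batches, forming $\hat x$, forming $\hat z$) uses fresh randomness.

### C. Convergence analysis

The assumptions on compression are also those of [1].

**Assumption 3.** There is $p>1$ such that $\mathbb E[\mathcal C(x)]=x$ and $\mathbb E\|\mathcal C(x)\|^2\le p\|x\|^2$ for all $x$.

**Assumption 4.** Different agents compress independently.

Under Assumptions 1–4, [1, Theorem 1] asserts that for small enough $\gamma$ and "bounded $p$" one can choose $\beta,\tau,r,\rho$ so that $X_k=\operatorname{col}\{x_{i,k}\}$ converges linearly to $X^*$. In the proof given there, convergence is in mean square and $\eta$ is also chosen. The bound on $p$ is not specified, but that proof requires at least $p<7/5$ (see Section III).

We prove the theorem in the following explicit form. Define

$$\kappa=\tau\beta r^2\rho\lambda_u,\qquad q=\sqrt{(1-\eta)^2+\eta^2(p-1)},\qquad c_p=\frac{p-1}{3-p}.\tag{7}$$

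Note that $0<q<1$ whenever $\eta p<2$.

**Theorem 1.** *Let Assumptions 1–4 hold with $p<3$, and let $\eta p<2$. Let either $\tau=1$, or $\tau\ge2$ and every $f_{i,h}$ be $L$-smooth. Suppose that*

$$\gamma\tau\le\frac{\mu}{64L^2},\qquad\kappa\le1,\tag{8}$$

$$36\,\kappa c_p<(1-q)^2,\qquad\kappa(c_p-1)<2\gamma\tau\mu.\tag{9}$$

*Then there are $C<\infty$ and $\sigma\in(0,1)$ such that*

$$\mathbb E\|X_k-X^*\|^2\le C\sigma^k\qquad\text{for all }k.$$

*Moreover, $X_k\to X^*$ at a linear rate almost surely.*

For any $r,\rho$ and any $\gamma,\tau$ allowed by (8), the three conditions on $\kappa$ hold once $\beta$ is small enough. Taking $\tau=1$ therefore gives [1, Theorem 1] under exactly its stated assumptions. Every other $\tau$ is covered when the components are smooth, a property that [1] uses in its variance bound.

If $p<2$, every $\eta\in(0,1]$ is allowed and the second condition in (9) holds automatically. One choice of $\beta,\tau,r,\rho$ then works for all small $\gamma$. The value $\kappa=1$ used in [1] is allowed when $p$ is close to $1$.

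The next result is not needed for Theorem 1. It shows that "bounded $p$" cannot mean more than $p<3$.

**Proposition 1.** *Let $p\ge3$. Independently at each call, let $\mathcal C(x)=px$ with probability $1/p$ and $\mathcal C(x)=0$ otherwise. Take any connected undirected graph, $f_{i,h}(x)=\frac12\|x\|^2$, and the initialization of [1] with $X_0\ne0$. Then Assumptions 1–4 hold, but $\mathbb E\|X_k-X^*\|^2\not\to0$ for every $\gamma\in(0,1]$ and every choice of $\beta,\tau,r,\rho,\eta$.*

Both proofs are in the Appendix.

## III. Comparison

The algorithm is unchanged, so we refer to [1] for experiments. Table I compares the two proofs.

**Table I.** Steps of the two proofs.

| Step | Proof in [1] | This paper |
|---|---|---|
| Local training | Variance bound, with coupled recursions for the iterates and the table | One bound on a diameter (Lemma 1) |
| Edge compression | Compares $\mathcal C(z_1-z_2)$ with $\mathcal C(z_1)-\mathcal C(z_2)$ | Orthogonality (Lemma 2) |
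| Network | Diagonalizes a $3\times3$ block per nonzero Laplacian eigenvalue, using [2], and treats the average separately | Expands one square (Lemma 3) |
| Conclusion | Spectral radius of a $4\times4$ matrix | Weighted sum of three inequalities |

The last step of [1] needs a nonnegative matrix to have spectral radius below one. Suitable parameters are asserted to exist, but are not exhibited. One diagonal entry of that matrix is $5(p-1)/2$, which forces $p<7/5$. Here the corresponding step is carried out in full in Appendix D.

## IV. Concluding Remarks

We proved the linear convergence of LT-ADMM-CC with a single Lyapunov function, over the largest possible range of $p$. The proof of Theorem 1 uses the reset of the gradient table but never the unbiasedness of (4), so it also covers cyclic batches. Conditions (8) and (9) are only sufficient. We have not optimized them, and they do not explain the larger step-sizes used in the experiments of [1].

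## Appendix

Sections A–D prove Theorem 1, and Section E proves Proposition 1. We write $\|v\|_Q^2=v^\top Qv$, and $Q^\dagger$ for the pseudoinverse. All second moments below are finite, by induction on $k$ from smoothness and Assumption 3.

### A. Preliminary transformation

Set $\alpha=\gamma\tau$ and $a=\tau\beta r^2\rho$. Stack the node variables into $X_k,\hat X_k,U_k$. Stack the edge variables, *multiplied by* $\sqrt a/(r\rho)$, into $Z_k,\hat Z_k,S_k$, with one block per ordered pair of neighbors. Define

$$(AX)_{ij}=\sqrt a\,x_i,\qquad(\Pi_\pm Z)_{ij}=\tfrac12(Z_{ij}\pm Z_{ji}),\qquad B=\Pi_-A.$$

The maps $\Pi_+$ and $\Pi_-$ are complementary orthogonal projections. Let

$$M=B^\top B=B^\top A=\tfrac a2\mathcal L,\qquad H=I-M.$$

The degrees are diagonal entries of $\mathcal L$, so they are at most $\lambda_u$. Hence

$$\|A\|^2\le\kappa,\qquad\|B\|^2=\|M\|=\kappa/2.\tag{10}$$

With $G_k=\operatorname{col}\{\frac1\tau\sum_{t}g_{i,k}^t\}$, updates (3) and (6) become

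$$X_{k+1}=X_k-\alpha G_k+A^\top(Z_k-AX_k),\tag{11}$$

$$Z_{k+1}=\Pi_-\hat Z_k+AX_{k+1}-2B\hat X_{k+1}.\tag{12}$$

*Error recursions.* Let $\nabla F(X)=\operatorname{col}\{\nabla f_i(x_i)\}$ and

$$\begin{aligned}\tilde X_k&=X_k-X^*,&Y_k&=B^\top Z_k-\alpha\nabla F(X^*),\\ D_k&=X_{k+1}-X_k,&\tilde G_k&=G_k-\nabla F(X^*).\end{aligned}$$

Denote the compression errors by $e_k=\hat X_k-X_k$ and $\varepsilon_k=\hat Z_k-Z_k$, and put

$$w_k^\pm=2Be_{k+1}\pm\Pi_\pm\varepsilon_k.$$

Since $A=\Pi_+A+B$ and $BX^*=0$, equation (12) reads

$$Z_{k+1}=\Pi_-Z_k+\Pi_+AX_{k+1}-B\tilde X_{k+1}-w_k^-.$$

Multiplying this identity by $B^\top$ gives (13) below, and subtracting $S_{k+1}=Z_k+\varepsilon_k$ from it gives (14). For all $k\ge0$,

$$Y_{k+1}=Y_k-M\tilde X_{k+1}-B^\top w_k^-,\tag{13}$$

$$Z_{k+1}-S_{k+1}=\Pi_+(AX_{k+1}-Z_k)-B\tilde X_{k+1}-w_k^+.\tag{14}$$

Multiplying it by $\Pi_+$ shows that

$$\Pi_+Z_k=\Pi_+AX_k\qquad(k\ge1).\tag{15}$$

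Thus, for $k\ge1$, the last term of (11) equals $B^\top Z_k-MX_k$, and (11) rearranges to

$$Y_k=HD_k+M\tilde X_{k+1}+\alpha\tilde G_k.\tag{16}$$

*Noise.* Let $\mathcal F_k$ be generated by the batches of rounds $0,\dots,k$ and by $\hat X_0,\dots,\hat X_k,\hat Z_0,\dots,\hat Z_{k-1}$. It determines $X_k,X_{k+1},U_{k+1},Z_k,S_k$ and $G_k$. Given $\mathcal F_k$, the errors $e_{k+1}$ and $\varepsilon_k$ are independent and have zero mean, so $w_k^\pm$ have zero mean.

By Assumption 4, the blocks $(i,j)$ and $(j,i)$ of $\varepsilon_k$ are uncorrelated. Hence $\mathbb E\|\Pi_\pm\varepsilon_k\|^2=\frac12\mathbb E\|\varepsilon_k\|^2$, and $w_k^+$ and $w_k^-$ have the same second moment $\nu_k$. Define

$$\delta_k=\mathbb E\|D_k\|^2,\qquad\chi_k=\mathbb E\|X_k-U_k\|^2,\qquad\zeta_k=\mathbb E\|Z_k-S_k\|^2.$$

Assumption 3 gives $\mathbb E\|\mathcal C(x)-x\|^2\le(p-1)\|x\|^2$. Together with (10), this yields

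$$\nu_k=\tfrac12\mathbb E\|\varepsilon_k\|^2+4\,\mathbb E\|Be_{k+1}\|^2\le\frac{p-1}2\,(\zeta_k+4\kappa\chi_{k+1}).\tag{17}$$

### B. Key bounds

In Sections B–D, the hypotheses of Theorem 1 hold and $k\ge1$.

**Lemma 1.** *For every realization of the batches,*

$$\|G_k-\nabla F(X_{k+1})\|\le4L\|D_k\|.$$

*Proof.* If $\tau=1$, then $G_k=\nabla F(X_k)$ and Assumption 1 gives the claim.

Otherwise, fix $i$ and $k$, drop them from the iterates, and let $R$ be the diameter of $\{\phi^0,\dots,\phi^\tau\}$. Because of the reset, every table point lies in this set. So the first average in (4) has norm at most $LR$, and the second is within $LR$ of $\nabla f_i(\phi^\tau)$. Therefore

$$\|g^t-\nabla f_i(\phi^\tau)\|\le2LR\qquad(0\le t<\tau).\tag{18}$$

The last term of (3) does not depend on $t$. Hence any two steps $\phi^{t+1}-\phi^t$ differ by at most $4\gamma LR$, and each is within $4\gamma LR$ of their mean $(\phi^\tau-\phi^0)/\tau$. It follows that

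$$R\le\sum_{t=0}^{\tau-1}\|\phi^{t+1}-\phi^t\|\le\|\phi^\tau-\phi^0\|+4\alpha LR.$$

By (8), $4\alpha L\le\frac12$, so $R\le2\|\phi^\tau-\phi^0\|$. Insert this in (18), average over $t$, and sum the squares over the agents. ∎

**Lemma 2.** *The compression residuals satisfy*

$$\zeta_{k+1}\le\kappa\delta_k+\mathbb E\|\tilde X_{k+1}\|_M^2+\nu_k,\tag{19}$$

$$\chi_{k+1}\le q\chi_k+\frac{\delta_k}{1-q}.\tag{20}$$

*Proof.* By (14) and (15),

$$Z_{k+1}-S_{k+1}=\Pi_+AD_k-B\tilde X_{k+1}-w_k^+.$$

The first two terms are orthogonal and $\mathcal F_k$-measurable, and the third has zero conditional mean. Taking second moments and using (10) gives (19).

By (5), $X_{k+1}-U_{k+1}=v+D_k$ with $v=(1-\eta)(X_k-U_k)-\eta e_k$. Conditioning on $\mathcal F_{k-1}$ gives $\mathbb E\|v\|^2\le q^2\chi_k$. Now (20) follows from $\|v+D_k\|^2\le\|v\|^2/q+\|D_k\|^2/(1-q)$. ∎

### C. Deviation from the optimal solution

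By (8) and (10), $\frac12I\preceq H\preceq I$. We measure the deviation by

$$W_k=\mathbb E\big[\|\tilde X_k\|_H^2+\|Y_k\|_{M^\dagger}^2\big].$$

For $\tau=1$ and no compression, (13) and (16) are the EXTRA recursion, and $W_k$ is the squared distance used in [6, Section 3].

**Lemma 3.** *We have*

$$W_{k+1}\le W_k-\tfrac14\delta_k-\alpha\mu\,\mathbb E\|\tilde X_{k+1}\|^2-\mathbb E\|\tilde X_{k+1}\|_M^2+\nu_k,\tag{21}$$

$$W_k\le(2+8\|M^\dagger\|)\big(\delta_k+\mathbb E\|\tilde X_{k+1}\|^2\big).\tag{22}$$

*Proof.* By Assumption 2, the common range of $M$ and $B^\top$ consists of the vectors whose blocks sum to zero. It contains $\nabla F(X^*)$, and hence $Y_k$. So $MM^\dagger Y_k=Y_k$. Also, $BM^\dagger B^\top$ is an orthogonal projection, so $\|B^\top w_k^-\|_{M^\dagger}\le\|w_k^-\|$. Since $w_k^-$ has zero conditional mean, expanding the square in (13) gives

$$\mathbb E\|Y_{k+1}\|_{M^\dagger}^2\le\mathbb E\big[\|Y_k\|_{M^\dagger}^2-2\langle Y_k,\tilde X_{k+1}\rangle+\|\tilde X_{k+1}\|_M^2\big]+\nu_k.$$

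By (16) and $D_k=\tilde X_{k+1}-\tilde X_k$,

$$2\langle Y_k,\tilde X_{k+1}\rangle=\|\tilde X_{k+1}\|_H^2-\|\tilde X_k\|_H^2+\|D_k\|_H^2+2\|\tilde X_{k+1}\|_M^2+2\alpha\langle\tilde G_k,\tilde X_{k+1}\rangle.$$

By strong convexity, Lemma 1 and Young's inequality,

$$2\langle\tilde G_k,\tilde X_{k+1}\rangle\ge2\mu\|\tilde X_{k+1}\|^2-8L\|D_k\|\|\tilde X_{k+1}\|\ge\mu\|\tilde X_{k+1}\|^2-\frac{16L^2}{\mu}\|D_k\|^2.$$

These three relations give (21), because $\|D_k\|_H^2\ge\frac12\|D_k\|^2$ and $16\alpha L^2/\mu\le\frac14$.

Lemma 1 also gives $\|\tilde G_k\|\le4L\|D_k\|+L\|\tilde X_{k+1}\|$. By (16) and (8), it follows that $\|Y_k\|\le2(\|D_k\|+\|\tilde X_{k+1}\|)$. Together with $\|\tilde X_k\|\le\|D_k\|+\|\tilde X_{k+1}\|$, this proves (22). ∎

### D. Proof of Theorem 1

The inequalities (9) are strict, so they remain true with some $c>c_p$ in place of $c_p$. Put

$$c'=\frac{(1+c)(p-1)}2,\qquad b=\alpha\mu-\frac\kappa2\max\{c-1,0\}.$$

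Then $b>0$ by (9), and $c'<c$ because $c(3-p)>p-1$. By (17),

$$(1+c)\nu_k\le c'\zeta_k+4\kappa c\,\chi_{k+1}.$$

Adding $c$ times (19) to (21), and using $\|M\|=\kappa/2$, we obtain

$$W_{k+1}+c\zeta_{k+1}\le W_k+c'\zeta_k+4\kappa c\,\chi_{k+1}-\big(\tfrac14-\kappa c\big)\delta_k-b\,\mathbb E\|\tilde X_{k+1}\|^2.\tag{23}$$

Multiplying (20) by $(2-q)/(1-q)$, and using $q(2-q)=1-(1-q)^2$, gives

$$\chi_{k+1}+\frac{\chi_{k+1}}{1-q}\le\frac{\chi_k}{1-q}-(1-q)\chi_k+\frac{2\delta_k}{(1-q)^2}.\tag{24}$$

Define the Lyapunov function

$$V_k=W_k+c\,\zeta_k+\frac{4\kappa c}{1-q}\,\chi_k.$$

Adding $4\kappa c$ times (24) to (23) yields

$$V_k-V_{k+1}\ge\Big(\frac14-\frac{9\kappa c}{(1-q)^2}\Big)\delta_k+b\,\mathbb E\|\tilde X_{k+1}\|^2+(c-c')\zeta_k+4\kappa c(1-q)\chi_k.$$

All four coefficients are positive, the first by (9). By (22), the right-hand side is therefore at least $(1-\sigma)V_k$ for some $\sigma\in(0,1)$ independent of $k$. Hence $V_{k+1}\le\sigma V_k$, and

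$$\mathbb E\|X_k-X^*\|^2\le2V_k\le2\sigma^{k-1}V_1\qquad(k\ge1).$$

Enlarging the constant covers $k=0$. Finally, for any $\bar\sigma\in(\sigma,1)$, the series $\sum_k\bar\sigma^{-k}\|X_k-X^*\|^2$ has finite mean. Its terms therefore tend to zero almost surely. ∎

### E. Proof of Proposition 1

The assumptions hold with $L=\mu=1$, and $X^*=\nabla F(X^*)=0$. Section A applies, since it uses neither $p<3$ nor (8)–(9). For this compressor, $\mathbb E\|\varepsilon_k\|^2=(p-1)\zeta_k$. So (14) and the equality in (17) give

$$\zeta_{k+1}\ge\nu_k\ge\frac{p-1}2\,\zeta_k\ge\zeta_k\qquad(k\ge0).$$

Moreover, $\zeta_0>0$ because $X_0\ne0$. All blocks of $\varepsilon_k$ are now uncorrelated, and $(B^\top\varepsilon)_i=\frac{\sqrt a}2\sum_{j\in\mathcal N_i}(\varepsilon_{ij}-\varepsilon_{ji})$. Hence (13) gives

$$\mathbb E\|Y_{k+1}\|^2\ge\mathbb E\|B^\top w_k^-\|^2\ge\mathbb E\|B^\top\varepsilon_k\|^2=\frac a2(p-1)\zeta_k\ge a\zeta_0>0.\tag{25}$$

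On the other hand, the batches are uniform, so $g_{i,k}^t$ has conditional mean $\phi_{i,k}^t$. For $k\ge1$, the last terms of (3) stack to $(Y_k-MX_k)/\tau$. Iterating (3) in expectation gives

$$\mathbb E[X_{k+1}\mid X_k,Z_k]=(1-\gamma)^\tau X_k+\frac{1-(1-\gamma)^\tau}{\gamma\tau}\,(Y_k-MX_k).$$

The coefficient of $Y_k$ is positive. By Jensen's inequality, $\mathbb E\|X_k\|^2\to0$ would force $\mathbb E\|Y_k\|^2\to0$, contradicting (25). ∎
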